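# SELF-ANNEALING OF ACTION-COORDINATE CONTROLLERS UNDER OBSERVATION NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An action-coordinate world model reaches its target by inverting a gain that it refits at every step from the latent increments of the episode. We study what this controller does after it has arrived, when those increments are driven by observation noise. In every dimension and from every start, the fitted gain diverges: divided by $\log t$, it tends to half the true gain, whatever the noise level. The divergence improves the control. The error covariance falls like $1/\log t$, while a controller that is given the true gain stays at the noise level. For Gaussian noise, the error tends to zero in probability but not almost surely, and its limit points fill an explicit ellipsoid. The pathwise laws hold almost surely for unconstrained actions. For bounded actions and a small ridge parameter, they hold with probability tending to one as the noise level tends to zero.

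## 1 INTRODUCTION

Schmähling et al. (2026) solve precise positioning tasks in *action-coordinates*: an action translates the latent by a gain that depends on the episode, and the target is the origin. Their controller probes the system, fits the gain by ridge regression on latent increments, and applies the action that would cancel the current latent. It repeats the fit on the whole history at every step. They prove that the policy reaches the target in the fewest possible steps if the gain is known and invertible and the latent is exact. Their return also pays for staying at the target, and their observations are noisy.

We ask what the refitting does while the controller holds the target. There, every action is a reaction to noise, and the same noise sample enters the next increment, so the regression is biased. One might expect the estimate to settle at a wrong value or to destabilize the loop. Instead it grows without bound along the true gain. This shrinks the steps, so the controller averages over more and more observations. It ends up with the step size $2/\log t$ in every direction, although no step size appears in its definition.

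Section 2 establishes this law for the gain. Section 3 determines the precision that results and treats bounded actions. The proofs are in Sections A and B.

### 1.1 Problem formulation

Fix a context and a full anchored action-coordinate system $(g,B)$ of the dynamics $f$. That is, $B\in\mathbb R^{d\times d}$ is invertible, the target is $g^{-1}(0)$, and

$$g(f(s,a))=g(s)+Ba.\tag{1}$$

At the state $s_t$ the controller reads $z_t=g(s_t)+\zeta_t$. The errors $\zeta_t$ are independent and identically distributed, centered and sub-Gaussian, with a density and with covariance $\Sigma\succ0$.

The probing actions $a_0,\dots,a_{p-1}$ are fixed and span $\mathbb R^d$. Random probes that are independent of the noise are covered by conditioning. For $t\ge p$ and a ridge parameter $\lambda>0$, the fitted gain is

$$\hat B_t:=\Big(\sum_{i<t}(z_{i+1}-z_i)a_i^\top\Big)G_t^{-1},\qquad G_t:=\lambda I+\sum_{i<t}a_ia_i^\top.\tag{2}$$

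The *unscaled controller* applies $a_t=-\hat B_t^{-1}z_t$. For it we read equation 1 for all $a\in\mathbb R^d$, which amounts to executing a long action in pieces before observing again.

The *scaled controller* applies $a_t=\mathrm{scale}_{\mathcal A}(-\hat B_t^{-1}z_t)$. Here the action set $\mathcal A$ is the unit ball of a norm $\|\cdot\|_{\mathcal A}$, and $\mathrm{scale}_{\mathcal A}(v)=v/\max\{1,\|v\|_{\mathcal A}\}$. This is the test-time controller of Schmähling et al. (2026, Section 3.3) with the Tikhonov parameter of the policy set to zero.

Both controllers are almost surely well defined. Indeed, $\det\hat B_p$ is a polynomial in the noise that does not vanish at zero noise. Given the past, $\det\hat B_{t+1}$ is an affine function of $z_{t+1}$ that equals $\det\hat B_t$ at $z_{t+1}=z_t+\hat B_ta_t$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

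### 1.2 Related work

The unscaled controller is a self-tuning regulator (Åström & Wittenmark, 1973) for the plant $z_{t+1}=z_t+Ba_t+\zeta_{t+1}-\zeta_t$. For martingale disturbances, Guo & Chen (1991) and Guo (1995) proved that least-squares regulators are stable and optimal if the input gain is known or its estimate is safeguarded. Kumar (1990) treated the unmodified regulator under white Gaussian noise for almost all plants. Liu (2026) proved stability, optimality and consistency of the unmodified regulator for scalar minimum-phase plants with unknown gain, again under martingale disturbances.

Our plant is only an integrator, but it has several inputs and its disturbance is not a martingale difference. For a moving-average disturbance with polynomial $C$, the classical condition is that $1/C-1/2$ be strictly positive real (Ljung, 1977). Here $C(w)=1-w$, and the real part of $1/C-1/2$ vanishes identically on the unit circle away from the pole. We know of no earlier convergence theorem for the unmodified regulator with unknown gain in this boundary case. As we show, optimality survives there and consistency fails.

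Gains are fitted from increments in uncalibrated visual servoing (Hosoda & Asada, 1994) and in orbit correction for accelerators. In the latter setting, Ziemann & Ziemann (2021) obtain consistency with a fixed feedback and with noise that is white in the increments. Regressing levels instead of increments gives the multiperiod control problem, where certainty equivalence can converge to a wrong point (Lai & Robbins, 1982). Stochastic approximation prescribes decreasing steps (Robbins & Monro, 1951), also when it estimates the slope (Venter, 1967). Under sub-Gaussian noise, its almost sure theory covers steps of size $o(1/\log t)$ (Benaïm, 1999), which the schedule found here just misses.

Our proofs use the least-squares energy identity and a martingale bound in the style of Lai & Wei (1982). The averaging over frozen gains follows the idea of Ljung (1977). Proposition 1 is reminiscent of the monotonicity of policy iteration (Hewer, 1971).

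## 2 THE REFITTED GAIN

A change of coordinates removes $B$ and $\Sigma$. With $F:=\Sigma^{-1/2}B$, put

$$x_t:=\Sigma^{-1/2}g(s_t),\quad \eta_t:=\Sigma^{-1/2}\zeta_t,\quad u_t:=Fa_t,\quad S_t:=FG_tF^\top,\quad M_t:=FB^{-1}\hat B_tF^{-1},$$

and $y_t:=x_t+\eta_t$. For an invertible matrix $M$ we abbreviate $K:=M^{-1}$, $N:=M-I$ and $L:=I-K$, with matching subscripts. With $q_t:=S_{t+1}^{-1}u_t$, the unscaled controller is the loop

$$u_t=-K_ty_t,\qquad x_{t+1}=x_t+u_t,\qquad S_{t+1}=S_t+u_tu_t^\top,\qquad M_{t+1}=M_t+y_{t+1}q_t^\top.\tag{3}$$

### 2.1 Frozen gains

If the gain is frozen at $M$, the position follows $x_{t+1}=Lx_t-K\eta_t$.

**Definition 1** (Stable gain)**.** A matrix $M$ is *stable* if its eigenvalues have real part greater than $\frac12$. Its *holding covariance* $P=P(M)$ is the solution of $\mathcal L_M(P)=I$, where

$$\mathcal L_M(X):=MX+XM^\top-X=MXM^\top-NXN^\top.$$

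Stability means that $L$ has spectral radius below one, and $P$ is then the stationary covariance of $x_t$.

**Example 1** (No gain confirms itself)**.** Let $d=1$ and freeze the gain at $b>\frac12$. Then $P=1/(2b-1)$, and in the stationary state $\mathbb E u_t^2=2/(b(2b-1))$ and $\mathbb E[(y_{t+1}-y_t)u_t]=\mathbb E u_t^2+1/b$. The regression on these data therefore returns $b+\frac12$, for every $b$.

In general, the stationary mean of $y_{t+1}u_t^\top$ is $KP$, so equation 3 moves the gain on average in the direction $KPS^{-1}$. These three matrices need not commute, and $S$ remembers the whole episode. Nevertheless, the direction is always an improvement.

**Proposition 1** (Monotonicity)**.** *Let $M$ be stable and $X\succeq0$. Put $\Delta:=KPX$, $E:=KPXPK^\top$ and $\Gamma:=E+\mathcal L_M^{-1}(E)$. Then $\Gamma\succeq E\succeq0$ and $\mathcal L_M(\Gamma)=\Delta P+P\Delta^\top$. In particular, the derivative of $P(\cdot)$ at $M$ in the direction $\Delta$ is $-\Gamma\preceq0$.*

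### 2.2 Logarithmic growth

The increment $\frac12$ of Example 1 has an exact counterpart on every trajectory. Let $h_t:=u_t^\top S_t^{-1}u_t$, so that $\det S_{t+1}=(1+h_t)\det S_t$.

**Proposition 2** (Trace identity)**.** *Along equation 3, the quantity $\Phi_t:=2\operatorname{tr}M_t-x_t^\top S_t^{-1}x_t$ satisfies*

$$\Phi_{t+1}-\Phi_t=\frac{h_t}{1+h_t}+(1+h_t)(q_t^\top x_t)^2+2q_t^\top\eta_{t+1}.$$

The trace alone leaves open whether the estimate grows in only some directions, rotates, or keeps returning close to a singular matrix. Our main result excludes all three.

**Theorem 1** (Logarithm law)**.** *For the unscaled controller, almost surely*

$$\frac{\hat B_t}{\log t}\longrightarrow\frac B2,$$

*and $\operatorname{tr}(B^{-1}\hat B_t)-\frac12\log\det G_t$ converges to a finite limit.*

The first estimate need not be stable, and the noise may be much larger than the probes. The constant $\frac12$ does not depend on the dimension, the noise, the probes or $\lambda$.

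The proof first shows that the noise excites every action direction and that the estimate eventually remains stable. Proposition 1 then gives $\operatorname{tr}P(M_t)\le(d+o(1))/\log t$, and Proposition 2 gives $\operatorname{tr}P(M_t)^{-1}\le(d+o(1))\log t$. These two bounds force all eigenvalues of $P(M_t)$ to be asymptotically equal. A last estimate removes the rotational part of $M_t$.

## 3 HOLDING THE TARGET

### 3.1 Precision

A controller that applies the true gain reproduces the noise in the position, $g(s_{t+1})=-\zeta_t$. Its error covariance is $\Sigma$ forever. The refitting controller does better.

**Theorem 2** (Holding error)**.** *For the unscaled controller, the following hold.*

*(a) The vector $\sqrt{\log t}\;g(s_t)$ converges in distribution to $\mathcal N(0,\Sigma)$, and almost surely*

$$\frac{\log t}{t}\sum_{i<t}g(s_i)g(s_i)^\top\longrightarrow\Sigma.$$

*(b) If the noise is Gaussian, then almost surely the set of limit points of $g(s_t)$ is*

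$$\mathcal E:=\{v\in\mathbb R^d: v^\top\Sigma^{-1}v\le2\}.$$

*Moreover, for $0<\rho<\sqrt2$, the number of steps $i\le t$ with $|\Sigma^{-1/2}g(s_i)|>\rho$ is almost surely $t^{1-\rho^2/2+o(1)}$.*

Part (b) immediately decides which tolerances can be kept for good.

**Corollary 1** (Tolerances)**.** *Let the noise be Gaussian and let $\mathcal T\subset\mathbb R^d$ be closed. If $\mathcal E$ lies in the interior of $\mathcal T$, then almost surely $g(s_t)\in\mathcal T$ for all large $t$. If $\mathcal E\not\subseteq\mathcal T$, then almost surely $g(s_t)\notin\mathcal T$ infinitely often.*

With the true gain, every bounded tolerance is violated on a positive fraction of the steps.

### 3.2 Bounded actions

In precise positioning, the noise is small compared with the largest admissible action. The scaling then matters only during the approach.

**Theorem 3** (Scaled controller)**.** *Fix $B$, $\mathcal A$, $s_0$, the probes and the law of $\zeta_t$, and replace the noise by $\sigma\zeta_t$. There is a $\lambda_0>0$ such that the following holds for every fixed $\lambda\in(0,\lambda_0]$. With probability tending to one as $\sigma\to0$, the scaled controller shortens no action from step $p+\lceil\log^2\sigma\rceil$ on. On this event, the almost sure statements of Theorems 1 and 2 hold with $\sigma^2\Sigma$ in place of $\Sigma$.*

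## 4 CONCLUSION AND LIMITATIONS

At the target, refitting turns the action-coordinate controller into a stochastic approximation scheme with step size $2/\log t$. The fitted matrix ceases to estimate the scale of the gain, and the position becomes more precise than a single observation.

The effect is slow. The trace of the estimate follows $\log\det G_t$, and holding actions of size $\sigma$ need on the order of $\sigma^{-2}$ steps to change that determinant appreciably. The results thus concern long operation or weak probes, and we do not claim that they explain the short episodes reported by Schmähling et al. (2026). The rate $1/\log t$ is also far from the rate $1/t$ that prescribed steps achieve with a known gain.

We assume an exact chart with additive, independent noise and a fixed target. We do not treat rank-deficient systems, a positive Tikhonov parameter in the policy, or bounded actions under large noise. We ran no experiments.

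## A MATHEMATICAL DETAILS FOR SECTION 2

### A.1 Algebraic identities

**Lemma 1.** *If $\mathcal L_M(X)\succ0$ for some $X\succeq0$, then $M$ is stable. If $M$ is stable, then $\mathcal L_M^{-1}$ preserves the semidefinite order, $P\succ0$, and $-\|Y\|P\preceq\mathcal L_M^{-1}(Y)\preceq\|Y\|P$ for symmetric $Y$. Moreover,*

$$KPN^\top=K-P,\qquad P=LPL^\top+KK^\top,\qquad KK^\top-LPK^\top=KP,\tag{4}$$

$$\|K-P\|_F^2=\|P\|_F^2-\operatorname{tr}(KPK^\top),\tag{5}$$

$$P^{-1/2}MP^{1/2}=\tfrac12(I+P^{-1})+\Omega\quad\text{with }\Omega^\top=-\Omega.\tag{6}$$

*Proof.* If $v^*M=\mu v^*$, then $v^*\mathcal L_M(X)v=(2\operatorname{Re}\mu-1)\,v^*Xv$, which gives the first claim. For stable $M$ we have $\mathcal L_M^{-1}(Y)=\int_0^\infty e^{r}e^{-rM}Ye^{-rM^\top}dr$, which gives the order statements.

Multiplying $\mathcal L_M(P)=I$ by $K$ from the left gives the first identity of equation 4. Multiplying also by $K^\top$ from the right gives $KP+PK^\top=KK^\top+KPK^\top$. This rearranges to the other two identities and to equation 5. Multiplying $\mathcal L_M(P)=I$ by $P^{-1/2}$ on both sides gives equation 6. □

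*Proof of Proposition 1.* Lemma 1 gives $\Gamma\succeq E$. Further,

$$\mathcal L_M(\Gamma)=ME+EM^\top=PXPK^\top+KPXP=P\Delta^\top+\Delta P.$$

Differentiating $\mathcal L_M(P(M))=I$ gives the last claim. □

*Proof of Proposition 2.* The Sherman–Morrison formula gives

$$q_t=\frac{S_t^{-1}u_t}{1+h_t},\qquad S_t^{-1}-S_{t+1}^{-1}=(1+h_t)q_tq_t^\top.\tag{7}$$

The increment of $\operatorname{tr}M_t$ is $q_t^\top x_{t+1}+q_t^\top\eta_{t+1}$. Expanding $x_t=x_{t+1}-u_t$ yields

$$2q_t^\top x_{t+1}=x_{t+1}^\top S_{t+1}^{-1}x_{t+1}-x_t^\top S_{t+1}^{-1}x_t+\frac{h_t}{1+h_t}.$$

Insert equation 7 in the middle term. □

Equation 3 is homogeneous in time, so we may give its initial state any time label $t_0\ge2$. Sums over $i<t$ now start at $t_0$.

**Lemma 2.** *Along equation 3,*

$$N_tS_t=N_{t_0}S_{t_0}+\sum_{i<t}(\eta_{i+1}-\eta_i)u_i^\top,\tag{8}$$

$$\sum_{i<t}\frac{|y_{i+1}|^2}{1+h_i}\le\operatorname{tr}(N_{t_0}S_{t_0}N_{t_0}^\top)+\sum_{i<t}|\eta_{i+1}-\eta_i|^2.\tag{9}$$

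*Proof.* From $y_t=-M_tu_t$ we get $y_{t+1}+N_tu_t=\eta_{t+1}-\eta_t$. As $N_{t+1}S_{t+1}=N_tS_t+(N_tu_t+y_{t+1})u_t^\top$, equation 8 follows. The increment of $\operatorname{tr}(N_tS_tN_t^\top)$ is

$$|N_tu_t|^2+2y_{t+1}^\top N_tu_t+\frac{h_t}{1+h_t}|y_{t+1}|^2=|\eta_{t+1}-\eta_t|^2-\frac{|y_{t+1}|^2}{1+h_t}.$$

Summing gives equation 9. □

### A.2 Starts and noise bounds

Theorem 3 needs estimates that are uniform over a family of initial states, so we keep track of these.

**Definition 2** (Regular start)**.** A deterministic initial state with invertible $M_{t_0}$ is *$\Lambda$-regular* if

$$|x_{t_0}|,\,|\eta_{t_0}|\le\Lambda,\qquad \frac{t_0}{\Lambda}I\preceq S_{t_0}\preceq t_0I,\qquad N_{t_0}S_{t_0}N_{t_0}^\top\preceq t_0I.$$

A regular start is *cold* if $t_0\le\Lambda$ and *warm* if $\|N_{t_0}\|\le\frac14$.

Every state with invertible $M$ and $S\succ0$ is a cold start for suitable $t_0$ and $\Lambda$. Every regular start has $\|N_{t_0}\|^2\le\Lambda$, and $S_t\succeq I/\Lambda$ for all $t$.

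Let $\mathcal F_t$ be generated by the noise up to time $t$. Then $u_t$, $x_{t+1}$ and $S_{t+1}$ are $\mathcal F_t$-measurable. Define

$$H_t:=\sum_{i<t}\frac{h_i}{1+h_i},\qquad Z_t:=\sum_{i<t}\eta_{i+1}u_i^\top S_t^{-1/2},$$

and, for $i>t_0$,

$$A_i:=S_i^{-1}K_{i-1},\qquad \xi_i:=\min\Big\{\frac{|A_iy_i|^2}{\|A_i\|_F^2},\,i^{1/8}\Big\}.$$

The *block* at $t$ has length $n:=\lceil\sqrt t\,\rceil$ and ends at $t':=t+n$. We write $\langle\cdot\rangle$ for the average over $t\le i<t'$.

**Lemma 3.** *For all $\Lambda$ and $\epsilon>0$ there is a $C$ such that, from every $\Lambda$-regular start, the following hold with probability at least $1-\epsilon$, simultaneously for all $t\ge t_0$ and $t_0<r\le t$:*

$$|\eta_t|^2\le C\log t,\qquad\Big\|\sum_{i<t}(\eta_i\eta_i^\top-I)\Big\|\le Ct^{3/4},\tag{10}$$

$$\Big|\sum_{i<t}q_i^\top\eta_{i+1}\Big|\le C,\qquad\|Z_t\|_F^2\le C(1+H_t)^{3/2},\tag{11}$$

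$$\sum_{r\le i<t}\frac{\xi_i}{i}\ge\log\frac tr-C,\tag{12}$$

$$\|\langle\eta_i\eta_i^\top\rangle-I\|+\|\langle x_i\eta_i^\top\rangle\|+\|\langle\eta_{i+1}u_i^\top\rangle\|\le Ct^{-1/4}\big(\log t+\langle|x_i|^2+|u_i|^2\rangle\big).\tag{13}$$

*Proof.* The terms containing the bounded vector $\eta_{t_0}$ are absorbed by $C$. Equation 10 and the first term of equation 13 follow from sub-Gaussian tails, Bernstein's inequality and a union bound over $t$.

Let $v_i$ be real and $\mathcal F_{i-1}$-measurable, and let $\eta_i'$ be a fixed coordinate of $\eta_i$. For a constant $c$ and all $\theta$, the variable $\exp\sum_i(\theta v_i\eta_i'-c\theta^2v_i^2)$ has mean at most one. Taking $\theta=\pm n^{-1/2}$ on $n$ consecutive indices gives

$$|\langle v_i\eta_i'\rangle|\le n^{-1/2}\big(c\langle v_i^2\rangle+C\log t\big)$$

outside an event of probability $2t^{-C}$. A union bound completes equation 13.

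Equation 7 gives $\sum_i|q_i|^2\le\operatorname{tr}S_{t_0}^{-1}\le d\Lambda$. The martingale in equation 11 is thus bounded in $L^2$, and Doob's inequality applies. Next, $\mathbb E[\|Z_{t+1}\|_F^2\mid\mathcal F_t]\le\|Z_t\|_F^2+d(H_{t+1}-H_t)$, and $H_{t+1}$ is $\mathcal F_t$-measurable. Hence

$$\|Z_t\|_F^2(1+H_t)^{-3/2}+2d(1+H_t)^{-1/2}$$

is a non-negative supermartingale starting at $2d$. Its maximal inequality completes equation 11.

For equation 12, let $\|A\|_F=1$, $b\in\mathbb R^d$ and $m\ge1$. We claim that

$$\mathbb E\min\{|b+A\eta_i|^2,m\}\ge1-cm^{-1/4}.$$

If $|b|\le2m^{1/8}$, use $\min\{v,m\}\ge v-v^2/m$ for $v=|b+A\eta_i|^2$, where $\mathbb Ev\ge1$ and $\mathbb Ev^2\le cm^{1/2}$. Otherwise $\mathbb P(|b+A\eta_i|<1)\le m^{-1/4}$ by Chebyshev's inequality. Since $A_i$ and $x_i$ are $\mathcal F_{i-1}$-measurable, the claim gives $\mathbb E[\xi_i\mid\mathcal F_{i-1}]\ge1-ci^{-1/32}$. The martingale $\sum_i(\xi_i-\mathbb E[\xi_i\mid\mathcal F_{i-1}])/i$ has variance at most $\sum_i i^{-7/4}$, and Doob's inequality gives equation 12. □

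**Convention.** From here on we argue deterministically on the event of Lemma 3. Constants, thresholds for "large", and the terms $O(\cdot)$ and $o(\cdot)$ as $t\to\infty$ depend only on $\Lambda$, $\epsilon$, $d$ and the law of $\eta_t$. They do not depend on $t_0$ or on the trajectory.

### A.3 Excitation

The next lemma holds before anything is known about stability.

**Lemma 4.** *From every regular start,*

$$N_t^\top N_t\preceq(1+o(1))\,tS_t^{-1},\qquad\|S_t^{-1}\|\le t^{-1+o(1)},\qquad\|M_t\|+H_t\le t^{o(1)}.$$

*Proof.* Consider the matrices

$$U:=[S_{t_0}^{1/2},u_{t_0},\dots,u_{t-1}],\qquad Y:=[N_{t_0}S_{t_0}^{1/2},-\eta_{t_0},\dots,-\eta_{t-1}].$$

Equation 8 reads $N_tS_t^{1/2}=YU^\top S_t^{-1/2}+Z_t$. We have $\|U^\top S_t^{-1/2}\|=1$ because $UU^\top=S_t$, and $\|Y\|^2\le t+Ct^{3/4}$ by equation 10. The same factorization gives $\|Z_t\|=O(\sqrt t)$, and hence $\|M_t\|=O(\sqrt t)$. Proposition 2 and equation 11 give

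$$H_t\le2\operatorname{tr}M_t+O(1).\tag{14}$$

So $H_t=O(\sqrt t)$, and equation 11 improves the bound on $\|Z_t\|$ to $O(t^{3/8})$. Thus $\|N_tS_t^{1/2}\|^2\le(1+o(1))t$, which is the first claim.

Put $\kappa_t:=\operatorname{tr}S_t^{-1}$ and $w_t:=t\kappa_t$. The first claim gives

$$\|M_t\|_F\le\sqrt d+(1+o(1))\sqrt{w_t}.\tag{15}$$

By equations 14 and 15, it remains to show $w_t\le t^{o(1)}$.

Call $i>t_0$ *good* if $h_{i-1},h_i\le i^{-1/8}$. At most $O(t^{1/8}H_{t+1})=O(t^{5/8})$ indices up to $t$ are not good. Since $\xi_i/i\le i^{-7/8}$, a dyadic summation shows that they contribute $O(1)$ to the sum in equation 12.

Let $i$ be good. The equation $M_iu_i=-y_i$ reads $M_{i-1}u_i=-(1+q_{i-1}^\top u_i)y_i$, and $|q_{i-1}^\top u_i|\le\sqrt{h_{i-1}h_i}=o(1)$. Together with $\kappa_i=\operatorname{tr}(A_iM_{i-1})\le\|A_i\|_F\|M_{i-1}\|_F$, this gives

$$|S_i^{-1}u_i|^2\ge(1-o(1))\,\xi_i\|A_i\|_F^2\ge(1-o(1))\frac{\xi_i\kappa_i^2}{\|M_{i-1}\|_F^2}.$$

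Suppose in addition that $w_i>\log i$. Then equation 15 and $\kappa_{i-1}\le(1+h_{i-1})\kappa_i$ give $\|M_{i-1}\|_F^2\le(1+o(1))w_i$. By equation 7,

$$\log\frac{\kappa_i}{\kappa_{i+1}}\ge\frac{\kappa_i-\kappa_{i+1}}{\kappa_i}=\frac{|S_i^{-1}u_i|^2}{(1+h_i)\kappa_i}\ge(1-o(1))\frac{\xi_i}{i}.\tag{16}$$

Fix $\delta\in(0,1)$ and an $i_\delta$ beyond which the factor $1-o(1)$ exceeds $1-\delta$. Let $r\in[t_0,t]$ be the last time with $r=t_0$, or $r\le i_\delta$, or $w_r\le\log r$. Then $w_r\le\log t+O_\delta(1)$. If $r<t$, sum equation 16 over the good $i$ with $r<i<t$, and use that $\kappa$ is non-increasing at all other steps. Equation 12 gives $\kappa_t=O(\kappa_r(r/t)^{1-\delta})$, that is, $w_t=O(w_rt^\delta)$. As $\delta$ was arbitrary, $w_t\le t^{o(1)}$. □

### A.4 Averaging and stability

Whenever $M_t$ is stable, write $P_t:=P(M_t)$ and $V_t:=\operatorname{tr}P_t$. Let $m_t:=|x_t|^2+|x_{t'}|^2+\langle|x_i|^2\rangle$.

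**Lemma 5.** *Let $t$ be large and $m_t\le t^{1/20}$. Then $M_t$ is stable and*

$$\|\langle x_ix_i^\top\rangle-P_t\|\le t^{-1/5+o(1)}\|P_t\|.\tag{17}$$

*Suppose in addition that $V_t$ is at most a given constant, on which the threshold for $t$ and the error terms may depend. Then $M_{t'}$ is stable and*

$$M_{t'}-M_t=nK_tP_tS_t^{-1}+O(nt^{-7/6}),\tag{18}$$

$$V_{t'}\le V_t-n\operatorname{tr}(K_tP_tS_t^{-1}P_tK_t^\top)+O(nt^{-7/6}).\tag{19}$$

*Proof.* Matrices without a subscript are taken at time $t$. The averages of $|u_i|^2$, $|y_i|^2$ and $|y_{i+1}|^2$ are $O(t^{1/20})$. Equations 3 and 7 and Lemma 4 therefore give

$$\|M_i-M\|\le t^{-2/5},\qquad\|S_i^{-1}-S^{-1}\|\le t^{-7/5}\qquad(t\le i\le t').\tag{20}$$

Take outer products in the identity

$$Mx_{i+1}=Nx_i-\eta_i+(M-M_i)u_i$$

and average over the block. With $\hat P:=\langle x_ix_i^\top\rangle$ we have $\langle x_{i+1}x_{i+1}^\top\rangle=\hat P+O(m_t/n)$. Equations 13 and 20 and $\|M\|\le t^{o(1)}$ yield

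$$M\hat PM^\top-N\hat PN^\top=I+O(t^{-1/5+o(1)}).$$

The left side is $\mathcal L_M(\hat P)$, so Lemma 1 gives stability and equation 17.

Now let $V_t=O(1)$. Then $\|K\|^2\le\|P\|=O(1)$ by equation 4, and hence $K_i-K=O(t^{-2/5})$ on the block. Thus

$$u_i=-K(x_i+\eta_i)+e_i,\qquad x_{i+1}=Lx_i-K\eta_i+e_i,\qquad\langle|e_i|^2\rangle=O(t^{-3/4}).$$

Equations 13, 17 and 4 give

$$\langle y_{i+1}u_i^\top\rangle=KK^\top-LPK^\top+O(t^{-1/5+o(1)})=KP+O(t^{-1/5+o(1)}).$$

Since $M_{t'}-M=n\langle y_{i+1}u_i^\top S_{i+1}^{-1}\rangle$, equation 18 follows from equation 20 and Lemma 4.

In particular $\mathcal L_{M_{t'}}(P)=I+o(1)$, so $M_{t'}$ is stable and $P_{t'}\preceq2P$. Apply Proposition 1 with $X=nS^{-1}$. Both $\Gamma$ and $M_{t'}-M$ have norm at most $t^{-1/2+o(1)}$, so equation 18 gives

$$\mathcal L_{M_{t'}}(P-\Gamma)=I-\mathcal L_M(\Gamma)+\Delta P+P\Delta^\top+O(nt^{-7/6})=I+O(nt^{-7/6}).$$

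By Lemma 1, $P_{t'}=P-\Gamma+O(nt^{-7/6})$. Taking traces and using $\Gamma\succeq E$ gives equation 19. □

**Lemma 6.** *Consider a cold start, or a warm start with large $t_0$. There is a time $t_1$ such that all conclusions of Lemma 5 hold, with $V_t=O(1)$, at every point $t$ of the grid $t_1,t_1',t_1'',\dots$. Moreover, $|x_i|\le i^{o(1)}$ for all $i\ge t_1$. One can take $t_1=O(1)$ for a cold start and $t_1=t_0$ for a warm start, with $t_1$ above any prescribed constant.*

*Proof.* We first find a constant $c$ such that, for every large $T$, there is a $t_1\ge T$ at which $M_{t_1}$ is stable and $V_{t_1},|x_{t_1}|\le c$. For a warm start with $t_0\ge T$, take $t_1=t_0$. There $\mathcal L_M(I)=I+N+N^\top\succeq I/2$, so $P\preceq2I$.

For a cold start, call $i\in(t_0,3T]$ *rough* if $h_{i-1}>1$. There are at most $2H_{3T}\le T^{o(1)}$ rough times. By equations 9 and 10, the sum of $|x_i|^2$ over all other times in this range is $O(T)$. For at least $T/2$ of the times $t\in(T,2T]$, the interval $[t,t']$ contains no rough time. The map $t\mapsto t'$ is injective, and each time lies in $O(\sqrt T)$ of these blocks, so their $m_t$ sum to $O(T)$. One of them has $m_t=O(1)$, and equation 17 shows that it can serve as $t_1$.

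Next, suppose that $t\ge T$, that $M=M_t$ is stable, and that $V_t\le c+1$ and $|x_t|\le t^{1/100}$. Put $\beta:=\|M\|^2\|P\|\le t^{o(1)}$. By equation 4,

$$P\succeq KK^\top\succeq\|M\|^{-2}I\succeq P/\beta,\qquad LPL^\top\preceq(1-1/\beta)P.$$

Consequently $\|L^j\|^2\le\beta e^{-j/\beta}$ for all $j\ge0$.

We show by induction on $i\in[t,t']$ that $|x_i|\le t^{1/50}$. If this holds before time $i$, then equation 3 and Lemma 4 give $\|M_r-M\|\le t^{-2/5}$ for $t\le r<i$. For these $r$,

$$x_{r+1}=Lx_r+(K-K_r)x_r-K_r\eta_r=Lx_r+O(\sqrt{\log t}).$$

Therefore

$$|x_i|\le\sqrt\beta\,e^{-(i-t)/(2\beta)}|x_t|+O(\beta^{3/2}\sqrt{\log t}),\tag{21}$$

which is at most $t^{1/50}$ for large $T$. This closes the induction. It follows that $m_t\le t^{1/20}$ and $|x_{t'}|\le t^{o(1)}$, so Lemma 5 applies at $t$.

Along the grid, the errors in equation 19 sum to $O(T^{-1/6})$, which is below one for large $T$. Hence $V_t\le c+1$ and $|x_t|\le t^{1/100}$ persist at all grid points. Equation 21 then gives $|x_i|\le i^{o(1)}$ in every block. □

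### A.5 Proof of the logarithm law

**Proposition 3.** *In the setting of Lemma 6, let $t_2:=\max\{t_1,\operatorname{tr}S_{t_1}\}$. For every $\delta>0$ there is a constant $c_\delta$ such that $\|M_t/\log t-I/2\|\le\delta$ for all $t\ge t_2^{c_\delta}$.*

*Proof.* By equation 20 it suffices to consider grid points.

*Step 1: an upper bound on $\operatorname{tr}P_t$.* By equation 17, the $|x_i|^2$ sum to $O(n)$ on every block. Hence $\operatorname{tr}S_t=O(t)$ for $t\ge t_2$. For such $t$, let $D_t:=t\operatorname{tr}(KPS^{-1}PK^\top)$, with all matrices taken at time $t$. The bound on $S_t$, Lemma 4 and equation 4 give a constant $c>0$ with

$$D_t\ge c\|KP\|_F^2,\qquad D_t\ge(1-o(1))\|KPN^\top\|_F^2=(1-o(1))\|K-P\|_F^2.$$

Equation 5 implies $\|K\|_F\le2\|P\|_F$. So $\operatorname{tr}(KPK^\top)$ is bounded both by $\frac12\|P\|_F^2+2\|KP\|_F^2$ and by $4V_t\|P\|_F^2$. Insert these two bounds in equation 5 and use $\|P\|_F^2\ge V_t^2/d$. This gives a constant $c'>0$ with

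$$D_t\ge c'V_t^2,\qquad D_t\ge(1-o(1))(1-4V_t)V_t^2/d.\tag{22}$$

Put $\tilde V_t:=V_t+t^{-1/10}$. The decrease of the added term absorbs the error in equation 19, so

$$\tilde V_{t'}\le\tilde V_t-\frac nt\Big(D_t+\frac{t^{-1/10}}{20}\Big).$$

By the first bound of equation 22, the bracket is at least $c''\tilde V_t^2$ for a constant $c''>0$. Thus $1/\tilde V_{t'}-1/\tilde V_t\ge c''\log(t'/t)$, and $V_t=O(1/\log t)$ for $t\ge t_2^2$. For these $t$, the second bound of equation 22 allows $c''=(1-o(1))/d$.

For the rest of this proof, $o(1)$ refers to the limit $\log t/\log t_2\to\infty$. Summing over the grid gives

$$\operatorname{tr}P_t\le\frac{d+o(1)}{\log t}.\tag{23}$$

*Step 2: an upper bound on $\operatorname{tr}P_t^{-1}$.* For $i\ge t_1$, Lemmas 4 and 6 bound each of $h_i$, $|q_i^\top x_i|$ and $x_i^\top S_i^{-1}x_i$ by $i^{-1+o(1)}$. Also $\log(1+h_i)=h_i/(1+h_i)+O(h_i^2)$. Proposition 2 therefore shows that

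$$\Phi_t-\log\det S_t-2\sum_{i<t}q_i^\top\eta_{i+1}\quad\text{has increments of size at most }t^{-2+o(1)}\text{ for }t\ge t_1.\tag{24}$$

For both kinds of start, $\|M_{t_1}\|=O(1)$ and $S_{t_1}\succeq I/\Lambda$. With equation 11 and $\operatorname{tr}S_t=O(t)$, we get $2\operatorname{tr}M_t\le d\log t+O(1)$ for $t\ge t_2$. Taking the trace of equation 6 yields

$$\operatorname{tr}P_t^{-1}=2\operatorname{tr}M_t-d\le d\log t+O(1).\tag{25}$$

By equations 23 and 25, the eigenvalues $\mu_j>0$ of $P_t\log t$ satisfy $\sum_j(\mu_j+1/\mu_j)\le2d+o(1)$. Each summand is at least $2$, with equality only at $\mu_j=1$. Hence

$$P_t\log t=I+o(1),\qquad\operatorname{tr}N_t=\big(\tfrac d2+o(1)\big)\log t.\tag{26}$$

*Step 3: the rotational part.* Equation 18 gives

$$\operatorname{tr}M_{t'}^2-\operatorname{tr}M_t^2=2n\operatorname{tr}(P_tS_t^{-1})+O(nt^{-8/7}).$$

The errors sum to $O(1)$, and the main terms are non-negative. By Lemma 4 and equation 26,

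$$t\operatorname{tr}(P_tS_t^{-1})\ge(1-o(1))\frac{\|N_t\|_F^2}{\log t}\ge(1-o(1))\frac{(\operatorname{tr}N_t)^2}{d\log t}=\big(\tfrac d4-o(1)\big)\log t.$$

Summing from $t_1$ gives $\operatorname{tr}M_t^2\ge(\frac d4-o(1))\log^2t$. On the other hand, equations 6 and 26 give

$$\operatorname{tr}M_t^2=\tfrac14\|I+P_t^{-1}\|_F^2-\|\Omega_t\|_F^2=\big(\tfrac d4+o(1)\big)\log^2t-\|\Omega_t\|_F^2.$$

Thus $\Omega_t=o(\log t)$, and equations 6 and 26 give $M_t/\log t=I/2+o(1)$. □

*Proof of Theorem 1.* Condition on the state after probing, which is a cold start. Shifting time by a constant does not affect the claims. Proposition 3 gives $M_t/\log t\to I/2$ with probability at least $1-\epsilon$ for every $\epsilon>0$, hence almost surely. The martingale in equation 24 is bounded in $L^2$ and so converges almost surely, and $x_t^\top S_t^{-1}x_t\to0$. Therefore $2\operatorname{tr}M_t-\log\det S_t$ converges. Undoing the change of coordinates gives both claims. □

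## B MATHEMATICAL DETAILS FOR SECTION 3

*Proof of Theorem 2.* The almost sure limit in (a) follows by summing equations 17 and 26 over the blocks.

For the other claims, we freeze the gain over a short window. Let $k:=\lceil\log^3t\rceil$ and $r=r(t):=t-k$, and define

$$\bar x_t:=-\sum_{j=1}^{k-1}L_r^{\,j-1}K_r\,\eta_{t-j}.$$

The coefficients are $\mathcal F_r$-measurable, and the noise terms are independent of $\mathcal F_r$.

Almost surely, for large $t$, Theorem 1 gives $\|L_r\|\le1-1/\log t$ and $\|K_r\|\le3/\log t$. Lemmas 4 and 6 give $|y_i|\le t^{o(1)}$ and $\|K_i-K_r\|\le t^{-1+o(1)}$ for $r\le i\le t$. Unrolling equation 3 from time $r+1$ therefore yields

$$x_t-\bar x_t=O(t^{-1/2})\quad\text{almost surely.}\tag{27}$$

The conditional covariance of $\bar x_t$ given $\mathcal F_r$ is $\Pi_t=P_r-L_r^{k-1}P_r(L_r^{k-1})^\top$ for large $t$, by equation 4. Since $\mathcal L_{M_r}(I/\log t)\to I$, Lemma 1 gives $\Pi_t\log t\to I$ almost surely.

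The conditional third absolute moments of the summands of $\sqrt{\log t}\,\bar x_t$ add up to $O(\log^{-1/2}t)$. By Lyapunov's central limit theorem, the conditional characteristic function of $\sqrt{\log t}\,\bar x_t$ converges almost surely to that of $\mathcal N(0,I)$. Dominated convergence and equation 27 complete (a).

Now let the noise be Gaussian, so that $\bar x_t$ is conditionally $\mathcal N(0,\Pi_t)$. Let $\mathcal U$ be an open ball or the exterior of a closed ball, and put $\alpha:=\frac12\inf_{v\in\mathcal U}|v|^2$. The Gaussian density gives

$$\pi_t:=\mathbb P(\bar x_t\in\mathcal U\mid\mathcal F_{r(t)})=t^{-\alpha+o(1)}\quad\text{almost surely.}$$

For $\delta>0$, the event $\{\bar x_t\in\mathcal U,\ \pi_t\le t^{-\alpha+\delta}\}$ has probability at most $t^{-\alpha+\delta}$, and its second condition eventually holds. Hence, almost surely,

$$\sum_t t^{\alpha-1-2\delta}\,\mathbf 1\{\bar x_t\in\mathcal U\}<\infty.$$

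So $\mathcal U$ is visited finitely often if $\alpha>1$, and at most $t^{1-\alpha+o(1)}$ times up to time $t$ if $\alpha<1$.

For the lower bound, let $\alpha<1$ and $\tau_j:=\lceil j\log^4j\rceil$. For large $j$ we have $\tau_j\le r(\tau_{j+1})$, so the event $E_j:=\{\bar x_{\tau_j}\in\mathcal U\}$ belongs to $\mathcal G_j:=\mathcal F_{r(\tau_{j+1})}$. Lévy's extension of the Borel–Cantelli lemma (Williams, 1991, Section 12.15) states that

$$\sum_{j\le J}\mathbf 1_{E_j}\sim\sum_{j\le J}\mathbb P(E_j\mid\mathcal G_{j-1})$$

almost surely on the event that the right side diverges. Here the right side is $\sum_{j\le J}\pi_{\tau_j}=J^{1-\alpha+o(1)}$. So the number of visits up to time $t$ is $t^{1-\alpha+o(1)}$.

Apply these conclusions to all balls with rational center and radius, and to the exteriors of all centered balls with rational radius. Equation 27 transfers them to $x_t$ and proves (b). □

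*Proof of Theorem 3.* We show that the approach ends in a warm start, and that the unscaled loop from that start uses only admissible actions. All constants are independent of $\sigma$.

*Step 1: the approach.* Put $t_*:=p+\lceil\log^2\sigma\rceil$, $v_t:=B^{-1}g(s_t)$ and $\nu_t:=\sigma B^{-1}\zeta_t$. Let $\mu>0$ be the smallest eigenvalue of $\sum_{i<p}a_ia_i^\top$. With probability tending to one, $\sum_{i\le t_*}|\nu_i|\le\sqrt\sigma$, and we work on this event. The actions are bounded, so for $p\le t\le t_*$ equation 2 gives

$$\|B^{-1}\hat B_t-I\|=\Big\|\Big(-\lambda I+\sum_{0\le i<t}(\nu_{i+1}-\nu_i)a_i^\top\Big)G_t^{-1}\Big\|\le\frac\lambda\mu+O(\sqrt\sigma).$$

The condition number of $F$ does not depend on $\sigma$. We can thus choose $\lambda_0$ so that, for small $\sigma$, we have $\|N_t\|\le\frac14$ and the matrix $R_t:=\hat B_t^{-1}B-I$ has operator norm at most $\frac14$ with respect to $\|\cdot\|_{\mathcal A}$.

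The action is $a_t=-\theta_t(I+R_t)(v_t+\nu_t)$, where $\theta_t\in(0,1]$ is the scaling factor. Therefore

$$\|v_{t+1}\|_{\mathcal A}\le\big(1-\tfrac34\theta_t\big)\|v_t\|_{\mathcal A}+\tfrac54\|\nu_t\|_{\mathcal A}.$$

This bounds $v_t$, which in turn bounds $\theta_t$ away from zero. Hence there is a constant $\gamma<1$ with

$$\|v_t\|_{\mathcal A}\le\gamma^{t-p}\|v_p\|_{\mathcal A}+\tfrac54\sum_{p\le i<t}\gamma^{t-1-i}\|\nu_i\|_{\mathcal A}\qquad(p\le t\le t_*).$$

It follows that $\sum_{t<t_*}|a_t|=O(1)$, so all eigenvalues of $S_{t_*}$ are of order $\sigma^{-2}$. At $t=t_*$, the right side has mean $O(\sigma)$.

Fix $\epsilon>0$ and relabel the time $t_*$ as $t_0:=\lceil\|S_{t_*}\|\rceil$, which is of order $\sigma^{-2}$. By Markov's inequality there is a $\Lambda$ such that, for small $\sigma$, this state is a $\Lambda$-regular warm start with probability at least $1-\epsilon$.

*Step 2: holding.* Run the unscaled loop from this start, on the event of Lemma 3. Here $t_1=t_0$ and $t_2\le dt_0$. By Proposition 3 there is a constant $c\ge1$ with $\|K_t\log t-2I\|\le1$ for all $t\ge t_0^c$.

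For $t\le t_0^c+1$, Lemma 6 gives $|x_t|\le t_0^{1/5}$ once $\sigma$ is small. So $|u_t|\le2t_0^{1/5}$ for $t\le t_0^c$. For $t\ge t_0^c$,

$$|x_{t+1}|\le\Big(1-\frac1{\log t}\Big)|x_t|+\frac{3|\eta_t|}{\log t}\le\max\{|x_t|,3|\eta_t|\}.$$

Equation 10 then gives $|y_t|\le t_0^{1/5}+O(\sqrt{\log t})$, and so $|u_t|\le3|y_t|/\log t=O(t_0^{1/5})$.

In the original units, $|a_t|=O(\sigma t_0^{1/5})=O(\sigma^{3/5})$ for all $t\ge t_0$. For small $\sigma$ these actions lie in $\mathcal A$. Thus, with probability at least $1-2\epsilon$, the scaled controller coincides with the unscaled loop from step $t_*$ on, and $\epsilon$ was arbitrary. The proofs of Theorems 1 and 2 apply to that loop from any initial state with invertible gain, which gives the last claim. □
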